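# Optimum Linear MIMO Transceivers with QoS Constraints and Few Eigenmodes per Substream

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-power linear transceiver that meets individual mean-square error (MSE) targets on $L$ substreams rotates the data symbols before sending them over the channel eigenmodes. We ask how many eigenmodes a single substream has to occupy. For every feasible channel and set of targets, we construct an optimal transceiver in which each substream occupies at most $\lceil\log_2L\rceil+1$ eigenmodes. Its pre-rotation consists of $L-1$ Givens rotations in $\lceil\log_2L\rceil$ parallel layers. All three numbers are best possible in the worst case for real pre-rotations, and complex ones cannot lower the first below $1+\ln L$. The construction rests on a sparse version of Horn's theorem. We then show that the dependence on $L$ disappears if some extra power is allowed. With $s\ge17$ eigenmodes per substream, any feasible targets can be met with relative excess power at most $2^{17-s}$, on every channel. Conversely, some problems require a relative excess above $\exp(-s)/(300(s+1)^2)$. Non-unitary processing is essential for the upper bound: for fixed $s$, every transceiver of the rotate-and-diagonalize form can be unfeasible at all power levels.

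## 1 Introduction

A multi-input multi-output (MIMO) link usually carries several substreams, each with its own Quality of Service (QoS) requirement. Palomar, Lagunas and Cioffi [1] found the linear transceiver that meets such requirements with minimum power. It applies a unitary pre-rotation to the symbols and then a multi-level water-filling over the channel eigenmodes. A similar pre-rotation appears for Schur-convex design criteria [2].

The pre-rotation may distribute every substream over every eigenmode, which in a multicarrier system means over every carrier. Two simpler schemes are therefore considered in [1]. One gives each substream its own eigenmode, and the other forbids cooperation among carriers. Both can lose a large amount of power. This raises the question of how many eigenmodes per substream are needed to reach the minimum power, or to come close to it.

The standard constructions of the pre-rotation use $L-1$ Givens rotations and settle one diagonal entry at a time [3, 4, 5]. They come with no sublinear guarantee on parallel depth or column sparsity. The Fourier and Hadamard matrices suggested in [1] apply only to equal targets and have no zero entries. Grouping and pairing of subchannels have been studied with diversity as the objective [6, 7].

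The closest results that we know come from frame theory and combinatorial matrix theory. Spectral tetris realizes a majorization relation by frame vectors with at most two nonzero entries, but only for the special data characterized in [8]. Its extension to all unit norm frames [9] uses dense blocks, and needs order $n^2$ nonzero entries for a tight frame of $n+1$ vectors in $\mathbb C^n$. Cheon and Shader [10] showed that the sparsest real $n\times n$ orthogonal matrices with one full row, among them the Haar wavelet matrices, have

$$h(n)=(\lfloor\log_2n\rfloor+3)\,n-2^{\lfloor\log_2n\rfloor+1}$$

nonzero entries.

We prove that $h(n)$ nonzero entries and $\lceil\log_2n\rceil$ layers suffice for *every* majorization relation. This gives optimal transceivers with logarithmically many eigenmodes per substream. Our second main result is that, in the worst case, $\Theta(\log(1/\varepsilon))$ eigenmodes per substream are necessary and sufficient to come within a factor $1+\varepsilon$ of the minimum power. The upper bound does not depend on the number of substreams, the targets, or the rank and conditioning of the channel.

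Section 2 states the problem, and Section 3 develops the majorization tools. Sections 4 and 5 treat optimal and nearly optimal transceivers. Section 6 discusses implementation, and Section 7 concludes. The longer proofs are in the appendices.

Matrices and vectors are written in boldface. The Hermitian transpose is $(\cdot)^H$, the trace is $\operatorname{Tr}$, and the Frobenius norm is $\|\cdot\|_F$.

## 2 Signal Model

The received vector is $\mathbf y=\mathbf{HBx}+\mathbf n$. Here $\mathbf x$ contains $L$ uncorrelated zero-mean unit-energy symbols, $\mathbf B\in\mathbb C^{n_T\times L}$ is the precoder, and the noise has covariance $\mathbf R_n>0$. Fix an eigendecomposition

$$\mathbf R_H=\mathbf H^H\mathbf R_n^{-1}\mathbf H=\mathbf U\boldsymbol\Lambda\mathbf U^H .$$

In the basis $\mathbf U$, the channel consists of scalar eigenmodes with power gains $\lambda_i$ and uncorrelated unit-variance noises. All our results hold for any choice of $\mathbf U$.

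The Wiener receiver minimizes all the MSEs simultaneously. Its MSE matrix is $\mathbf E(\mathbf B)=(\mathbf I+\mathbf B^H\mathbf R_H\mathbf B)^{-1}$. Given targets $0<\rho_1\le\dots\le\rho_L<1$, in the order opposite to that of [1], the design problem is

$$P^\star=\min_{\mathbf B}\operatorname{Tr}(\mathbf{BB}^H)\quad\text{s.t.}\quad[\mathbf E(\mathbf B)]_{jj}\le\rho_j,\quad1\le j\le L.\tag{1}$$

We use the following facts from [1, Theorem 2 and its proof]. Problem (1) is feasible if and only if $\sum_j\rho_j>L-\operatorname{rank}\mathbf R_H$. In that case, water-filling gives a precoder $\mathbf B_0$ of power $P^\star=\sum_iz_i$. Its $i$th column has squared norm $z_i$, and its nonzero columns are multiples of distinct columns of $\mathbf U$. Moreover,

$$\mathbf E(\mathbf B_0)=\operatorname{diag}(\mathbf e),\qquad e_i=\frac1{1+z_i\lambda_i},\qquad\mathbf e\text{ majorizes }\boldsymbol\rho,\tag{2}$$

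where zero columns have $e_i=1$. Hence $\mathbf B_0\mathbf Q$ is optimal for every unitary $\mathbf Q$ such that $\mathbf Q^H\operatorname{diag}(\mathbf e)\mathbf Q$ has diagonal $\boldsymbol\rho$. We call $e_i$ the *value* of mode $i$.

**Definition 1.** Let $\mathbf b_j$ be the $j$th column of $\mathbf B$. The *spread* $s_j$ of substream $j$ is the number of nonzero entries of $\mathbf U^H\mathbf b_j$. We write $P_s$ for the optimal value of (1) under the additional constraints $s_j\le s$ for all $j$, with $P_s=\infty$ if this problem is unfeasible.

## 3 Majorization Theory

**Definition 2.** Let $d_1\le\dots\le d_n$. The *surpluses* of an arrangement $f_1,\dots,f_n$ of the entries of $\mathbf v\in\mathbb R^n$ are

$$\sigma_0=0,\qquad\sigma_k=\sum_{j\le k}(d_j-f_j).$$

We say that $\mathbf v$ *weakly majorizes* $\mathbf d$, written $\mathbf v\succ^w\mathbf d$, if some arrangement has nonnegative surpluses. If also $\sigma_n=0$, then $\mathbf v$ *majorizes* $\mathbf d$, written $\mathbf v\succ\mathbf d$.

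The increasing arrangement maximizes every surplus, so these are the usual notions.

**Lemma 1** [11, 5.A.9.a]. *If $\mathbf v\succ^w\mathbf d$, then $\mathbf v\succ\mathbf d'$ for some $\mathbf d'\le\mathbf d$.*

A *transfer*, or T-transform, replaces two entries $a\le b$ by $a+t$ and $b-t$, where $0\le t\le b-a$. Any transfer on the diagonal of a real symmetric matrix can be carried out by a real Givens rotation. Indeed, as the angle runs from $0$ to $\pi/2$, the two diagonal entries are exchanged continuously, while their sum and the other diagonal entries stay fixed. A *layer* is a set of transfers or rotations on disjoint pairs.

The next lemma shows that one transfer can cut a majorization relation at any prescribed place.

**Lemma 2.** *Let $\mathbf v\succ\mathbf d$, with $d_1\le\dots\le d_n$, and let $1\le k<n$. After one transfer, the entries of $\mathbf v$ can be divided into two parts that majorize $(d_1,\dots,d_k)$ and $(d_{k+1},\dots,d_n)$, respectively. The two entries involved in the transfer lie in different parts.*

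**Proof.** Among the arrangements with nonnegative surpluses, take one that minimizes $\sigma_k$. If $\sigma_k=0$, a transfer with $t=0$ suffices.

Otherwise, let $\{i,\dots,j-1\}$ be the maximal interval containing $k$ on which $\sigma_l\ge\sigma_k$. Since $\sigma_0=\sigma_n=0$, we have $1\le i\le k<j\le n$. Also $\sigma_{i-1}<\sigma_i$ and $\sigma_j<\sigma_{j-1}$, which means

$$f_i<d_i\le d_j<f_j .$$

Moving an amount $t\le\sigma_k$ from $f_j$ to $f_i$ lowers $\sigma_i,\dots,\sigma_{j-1}$ by $t$ and keeps all surpluses nonnegative. If $f_j-f_i<\sigma_k$, the choice $t=f_j-f_i$ merely exchanges two entries and contradicts minimality. Therefore $t=\sigma_k$ is an admissible transfer. It makes the $k$th surplus zero, which gives both majorizations. ∎

Recursion yields a sparse form of Horn's theorem [11, 9.B.2].

**Proposition 1.** *Let $\mathbf v\succ\mathbf d$, with $d_1\le\dots\le d_n$. Take any full binary tree whose leaves, from left to right, have depths $\ell_1,\dots,\ell_n$. There is a real orthogonal $\mathbf Q$ such that:*

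1. *$\mathbf Q^T\operatorname{diag}(\mathbf v)\mathbf Q$ has diagonal $\mathbf d$;*
2. *up to a permutation, $\mathbf Q$ is a product of $n-1$ Givens rotations in $\max_j\ell_j$ layers;*
3. *column $j$ of $\mathbf Q$ has at most $\ell_j+1$ nonzero entries.*

**Proof.** See Appendix A.

For $\mathbf v\ge0$, the nonzero rows of $\operatorname{diag}(\mathbf v)^{1/2}\mathbf Q$ form the synthesis matrix of a frame. Thus every admissible spectrum and list of $n$ norms is realized by real frame vectors with at most $\lceil\log_2n\rceil+1$ nonzero entries each. This includes the cases that spectral tetris cannot construct [8].

## 4 Optimum Transmit Processing with Logarithmic Spread

**Theorem 1.** *Suppose that (1) is feasible. For every full binary tree with leaf depths $\ell_1,\dots,\ell_L$ from left to right, there is an optimal precoder $\mathbf B_0\mathbf Q$ with $\mathbf Q$ real and $s_j\le\ell_j+1$. In particular, there is one with*

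$$\max_js_j\le\lceil\log_2L\rceil+1,\qquad\sum_js_j\le h(L),$$

*whose pre-rotation consists, up to a permutation, of $L-1$ Givens rotations in $\lceil\log_2L\rceil$ layers.*

**Proof.** Apply Proposition 1 to (2). With $k=\lfloor\log_2L\rfloor$, a balanced tree has $2^{k+1}-L$ leaves of depth $k$ and the rest of depth $k+1$. Hence $\sum_j(\ell_j+1)=h(L)$. ∎

A well-conditioned channel with equal targets already forces these costs.

**Theorem 2.** *Let $n_T=L\ge2$, let $\mathbf R_H$ have eigenvalues $1,4,\dots,4$, and let all targets be $1/4$. Every optimal precoder has the form $\mathbf B_0\mathbf Q$ with $\mathbf Q$ unitary, and the following hold.*

(a) *Up to permutations and phases, any factorization of $\mathbf Q$ into real or complex Givens rotations has at least $L-1$ rotations and at least $\lceil\log_2L\rceil$ layers.*

(b) *If $\mathbf Q$ is real, then*

$$\sum_j2^{-(s_j-1)}\le1,\tag{3}$$

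*and consequently $\max_js_j\ge\lceil\log_2L\rceil+1$ and $\sum_js_j\ge h(L)$.*

(c) *For complex $\mathbf Q$, the average spread is at least $1+\ln L$.*

**Proof.** See Appendix B.

Once $\mathbf Q$ is known to have a full row, the bound $h(L)$ in (b) is that of [10]. Our derivation of (3) is the classical argument of Hansel [12].

For equal targets, the leaves in Theorem 1 may be labeled in any order. By Kraft's theorem, a list of upper limits on the spreads can then be met by an optimal real pre-rotation in every feasible equal-target problem if and only if it satisfies (3).

## 5 Suboptimum Transmit Processing with Fixed Spread

By Theorem 2, exact optimality may require a spread that grows with $L$. Near-optimality never does.

**Theorem 3.** *For every feasible problem (1) and every integer $s\ge17$,*

$$P_s\le(1+2^{17-s})\,P^\star .$$

*This is achieved by a precoder for which $\mathbf U^H\mathbf B$ is real.*

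**Proof.** See Appendix C.

The targets are not relaxed in this theorem, and $L$ may exceed the rank of the channel.

The construction has three steps. Two layers of rotations first break the problem into pieces in which only one value is exceptional. Each piece is then divided into blocks of size independent of $L$, which share the exceptional value. Finally, Proposition 1 is applied inside each block. The sharing may use a non-orthogonal tree of difference signals.

The next theorem shows that non-orthogonality cannot be avoided, and that the excess power cannot decay faster than exponentially.

**Theorem 4.** *Let $L\ge3$, $\mathbf R_H=\mathbf I_{L-1}$, and $\rho_j=2/L$ for all $j$. This problem is feasible.*

(a) *If $s\ge1$ and $L=6\lceil\exp(s+1)\rceil$, then*

$$P_s>\Big(1+\frac{\exp(-s)}{300(s+1)^2}\Big)P^\star .$$

(b) *Every feasible precoder $\mathbf U\boldsymbol\Sigma\mathbf Q$, with $\boldsymbol\Sigma$ rectangular diagonal and $\mathbf Q$ unitary, has $\max_js_j\ge\ln\lfloor L/2\rfloor$, whatever its power.*

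**Proof.** See Appendix D.

Let $s(\varepsilon)$ be the least $s$ such that $P_s\le(1+\varepsilon)P^\star$ for all feasible problems. As $\varepsilon\to0$, Theorems 3 and 4(a) give

$$(1-o(1))\ln(1/\varepsilon)\le s(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil+17 .$$

For fixed $s\ge17$ and large $L$, Theorem 4(b) shows that the structure that is optimal in [1] cannot meet these targets at all with spread $s$. The precoder of Theorem 3 meets them with at most $(1+2^{17-s})P^\star$.

## 6 Practical Implementation Issues

The proof of Lemma 2 gives the following procedure.

**Algorithm 1.** *Splitting a majorization relation after position $k$.*

0. Start from the increasing arrangement.
1. If $\sigma_k=0$, finish. Otherwise find $i$ and $j$ as in Lemma 2.
2. If $f_j-f_i<\sigma_k$, exchange $f_i$ and $f_j$ and go to step 1. Otherwise transfer $\sigma_k$ from $f_j$ to $f_i$ and finish.

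Each exchange raises the sum of the ranks of the first $k$ entries, so there are at most $k(n-k)$ exchanges.

As an example, take $\mathbf e=(0.1,0.2,0.3,0.8)$ and $\boldsymbol\rho=(0.2,0.3,0.4,0.5)$. For $k=2$, the algorithm moves $0.2$ from the fourth entry to the second and returns the parts $(0.1,0.4)$ and $(0.3,0.6)$. Two simultaneous rotations complete the design, and each substream occupies three eigenmodes.

If $\mathbf A_0^H$ is the Wiener receiver for $\mathbf B_0$, the one for $\mathbf B_0\mathbf Q$ is $\mathbf Q^T\mathbf A_0^H$. Hence the receiver in Theorem 1 is equally sparse and shallow.

In a multicarrier channel, the eigenmodes can be chosen so that each lies on one carrier. Consider the carrier-cooperative system simulated in [1], with 64 carriers and 192 substreams. Theorem 1 attains the fully cooperative optimum with every substream on at most 9 carriers. The pre-rotation has 8 layers and at most 1664 nonzero entries, against 36864 for a dense matrix.

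The constant 17 in Theorem 3 has not been optimized. As stated, that theorem goes beyond Theorem 1 only for $L>2^{16}$, so it should be read as a scaling law.

## 7 Conclusions

The minimum power under individual MSE constraints can always be attained with a pre-rotation as sparse and shallow as the Haar transform. In the worst case, no real pre-rotation does better. With a fixed spread $s$, the worst-case excess power decays exponentially in $s$, uniformly over all feasible problems.

Two constants remain undetermined. The base of this decay lies between $2$ and $\exp(1)$. The worst-case spread of optimal complex precoders lies between $1+\ln L$ and $1+\lceil\log_2L\rceil$.

## Appendices

### A Proof of Proposition 1

Call $\mathbf q^T\operatorname{diag}(\mathbf v)\mathbf q$ the value of a unit vector $\mathbf q$. We descend the tree and maintain the following invariant. A node of depth $t$ with $r$ leaves below it holds $r$ unit vectors with disjoint supports of total size at most $r+t$, and their values majorize the targets of those leaves. The root holds the standard basis.

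Consider an internal node whose children have $k$ and $r-k$ leaves. Apply Lemma 2, perform the transfer by rotating two of the vectors, and pass the two parts to the children. The rotated vectors go to different children, so the supports within each child remain disjoint.

The first child is supported within the supports of $k+1$ vectors of its parent. The other $r-k-1$ vectors have nonempty supports. The total support of this child therefore has size at most

$$r+t-(r-k-1)=k+t+1 .$$

The second child is treated in the same way, so the invariant is preserved.

Leaf $j$ ends with a vector of value $d_j$ and support size at most $\ell_j+1$. Take it as column $j$ of $\mathbf Q$. There is one rotation per internal node, and the rotations at a given depth act on disjoint pairs. ∎

### B Proof of Theorem 2

The following lemma is also needed in Appendix D.

**Lemma 3.** *Let $\mathbf M\in\mathbb C^{(L-1)\times L}$ satisfy $\|\mathbf{MM}^H-\mathbf I\|_F\le\delta<1$, and put $\eta=(1-\delta)/(1+\delta)$. Suppose that $\mathbf{Mu}=\mathbf 0$ for a unit vector $\mathbf u$ with $\max_j|u_j|^2\le\eta^2/K$, where $K$ is a positive integer. If column $j$ of $\mathbf M$ has $\nu_j$ nonzero entries, then*

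$$\sum_j|u_j|^2\nu_j\ge\eta\ln K .$$

**Proof.** Let the rows of $\mathbf M$ be $\mathbf m_r^H$, with supports $S_r$. Put $a_r=\sum_{j\in S_r}|u_j|^2$ and number the rows so that $a_1\ge a_2\ge\cdots$. The sum to be bounded equals $\sum_ra_r$.

Appending the row $\mathbf u^H$ to $\mathbf M$ gives a square matrix, whose two Gram matrices have the same eigenvalues. Therefore

$$\mathbf{uu}^H+\sum_r\mathbf m_r\mathbf m_r^H=\mathbf I+\boldsymbol\Delta,\qquad\|\boldsymbol\Delta\|_F\le\delta .$$

Note that $K\le L$. For $1\le k<K$, put $\mathbf P_k=\mathbf{uu}^H+\sum_{r<k}\mathbf m_r\mathbf m_r^H$. This matrix has rank at most $k$ and eigenvalues in $[0,1+\delta]$, so $\|\mathbf P_k\|_F\le(1+\delta)\sqrt k$.

Let $\Omega$ consist of the diagonal positions and the sets $S_r\times S_r$ with $r\ge k$. Outside $\Omega$, the entries of $\mathbf P_k$ and $\boldsymbol\Delta$ agree. Applying the Cauchy–Schwarz inequality on $\Omega$ and on its complement gives

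$$1=\mathbf u^H\mathbf P_k\mathbf u\le(1+\delta)\sqrt k\,\Big(\max_j|u_j|^2+\sum_{r\ge k}a_r^2\Big)^{1/2}+\delta .$$

Hence

$$\sum_{r\ge k}a_r^2\ge\eta^2\Big(\frac1k-\frac1K\Big)=\sum_{r=k}^{K-1}\frac{\eta^2}{r(r+1)} .$$

Thus the vector $(\eta^2/(r(r+1)))_{r<K}$, padded with zeros, weakly majorizes $(a_r^2)$. The square root is increasing and concave, so Lemma 1 and Karamata's inequality yield

$$\sum_ra_r\ge\sum_{r<K}\frac{\eta}{\sqrt{r(r+1)}}\ge\eta\sum_{r<K}\ln\frac{r+1}r=\eta\ln K.\qquad∎$$

**Proof of Theorem 2.** Put $\mathbf G=\boldsymbol\Lambda^{1/2}\mathbf U^H\mathbf B$ and $\mathbf X=\mathbf{GG}^H$. The power is $\operatorname{Tr}(\boldsymbol\Lambda^{-1}\mathbf X)$, and feasibility implies $\operatorname{Tr}\mathbf E=\operatorname{Tr}(\mathbf I+\mathbf X)^{-1}\le L/4$.

Let $a=L/(4(L+1))$ and $\mathbf e=(2a,a,\dots,a)$, and put $\mathbf X_0=\operatorname{diag}(\mathbf e)^{-1}-\mathbf I>0$. Since $\mathbf e\succ\boldsymbol\rho$, some feasible precoder has $\mathbf X=\mathbf X_0$. The strictly convex function

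$$\operatorname{Tr}(\boldsymbol\Lambda^{-1}\mathbf X)+(2a)^{-2}\operatorname{Tr}(\mathbf I+\mathbf X)^{-1}$$

has zero gradient at $\mathbf X_0$. For an optimal precoder, neither term exceeds its value at $\mathbf X_0$. Hence $\mathbf X=\mathbf X_0$.

It follows that $\mathbf G=\mathbf X_0^{1/2}\mathbf Q$ with $\mathbf Q$ unitary, and that $\mathbf U^H\mathbf B$ has the zero pattern of $\mathbf Q$. Since $\operatorname{Tr}\mathbf E=L/4$, all the constraints are tight. From $[\mathbf E]_{jj}=a+a|Q_{1j}|^2$ we obtain $|Q_{1j}|^2=1/L$ for every $j$.

(a) A rotation adds at most one nonzero entry to a given row, and a layer at most doubles their number. The first row of $\mathbf Q$ has $L$ of them.

(b) Change the signs of the columns so that the first row is positive. By orthogonality, any two columns then have opposite signs in some other row. Assign independent uniform signs to rows $2,\dots,L$. These agree with all the nonzero entries of column $j$ in those rows with probability $2^{-(s_j-1)}$. The $L$ events are disjoint, which proves (3).

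By Kraft's theorem, the numbers $s_j-1$ are leaf depths of a binary tree. Their maximum and their sum are minimized by a balanced tree.

(c) Apply Lemma 3 to the last $L-1$ rows of $\mathbf Q$, with $\mathbf u^H$ the first row, $\delta=0$, and $K=L$. ∎

### C Proof of Theorem 3

Two lemmas precede the construction.

A *star* is a set of targets together with equally many values having the same sum. One value is called the *hub* and the others are *leaves*. One of the following conditions is required.

- In a *low* star, every leaf is at most the smallest target.
- In a *high* star, the hub is paired with the smallest target, and the leaves can be paired with the other targets so that each leaf is at least its target.

**Lemma 4.** *If $\mathbf e\succ\boldsymbol\rho$, then after two layers of transfers the values and targets can be partitioned into stars whose leaves take part in no transfer.*

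**Proof.** We arrange $\mathbf e$ in rounds, keeping the surpluses nonnegative. Suppose that positions $1,\dots,k-1$ are filled.

If no unused value exceeds $\rho_k$, stop. Since $\sigma_{k-1}\ge0$ and $\sigma_L=0$, we then have $\sigma_{k-1}=0$, and the remaining values equal their targets. Each of them forms a star without leaves. We also stop if all positions are filled.

Otherwise, let $g$ be the smallest unused value exceeding $\rho_k$. For $l=k,k+1,\dots$, proceed as follows. If $g\le\sigma_{l-1}+\rho_l$, put $f_l=g$ and end the round. If not, put in position $l$ any unused value that is at most $\rho_k$.

Such a value exists. All used values are at most $g$, so if there were none, the used values and $g$ would be the $l$ smallest entries of $\mathbf e$. Majorization would then give $g\le\sigma_{l-1}+\rho_l$.

Let $[k_r,l_r]$, $1\le r\le R$, be the rounds with at least two positions, and let $k_{R+1}$ be the position at which we stop. Since $\sigma_0=0$, the first round, if any, has at least two positions. So $k_1=1$. Define

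$$J_r=[k_r,\,l_r-1]\ \text{ with hub at }l_r-1,\qquad J_r'=[l_r,\,k_{r+1}-1]\ \text{ with hub at }l_r .$$

The leaves of $J_r$ satisfy the low condition. The leaves of $J'_r$ are one-position rounds, so they satisfy the high condition. It remains to balance the sums by transfers between hubs. Put $\alpha_r=\sigma_{l_r-1}$ and $\beta_r=\sigma_{k_{r+1}-1}$, so that $\beta_0=\beta_R=0$.

In the first layer, transfer $\alpha_r$ from position $l_r$ to position $l_r-1$. This is admissible because $g=f_{l_r}$ was rejected at position $l_r-1$:

$$f_{l_r}>\sigma_{l_r-2}+\rho_{l_r-1}=\alpha_r+f_{l_r-1}.$$

The original surpluses are nondecreasing on $[k_r-1,l_r-1]$ and decreasing on $J_r'$. The new values at positions $l_r-1$ and $l_r$ are therefore

$$\rho_{l_r-1}+\sigma_{l_r-2}\ge\rho_{l_r-1}+\beta_{r-1}\qquad\text{and}\qquad\rho_{l_r}-\sigma_{l_r}\le\rho_{l_r}-\beta_r .$$

In the second layer, transfer $\beta_r$ from position $l_{r+1}-1$ to position $l_r$, for $1\le r<R$. The last display and the ordering of the targets make this admissible.

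In total, the hub of $J_r$ has gained $\alpha_r-\beta_{r-1}$, and the hub of $J'_r$ has gained $\beta_r-\alpha_r$. These are exactly the original sums of $\rho_j-f_j$ over $J_r$ and $J'_r$. ∎

**Lemma 5.** *Suppose that any unit-norm linear combination of $N\ge2$ uncorrelated unit-energy symbols can be delivered with MSE $c$. Suppose also that $N-1$ separate modes, called links, are available, with values at most $\theta\le1/2$ and powers at most $\zeta$. Let $t_a\ge0$ satisfy $\sum_at_a\ge c$.*

*Then each symbol $a$ can be delivered with MSE at most $t_a+22\theta$. Each symbol enters the combination and at most three links, and the links use total power at most $\frac72N\zeta$.*

**Proof.** Number the symbols $\xi_a$ so that $t_1\ge\dots\ge t_N$, and put

$$w_a=\frac{t_a+8\theta}{\sum_b(t_b+8\theta)},\qquad y_a=\frac{\xi_a}{\sqrt{w_a}} .$$

As the unit-norm combination, send $\bar y=\sum_aw_ay_a$.

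Form the binary tree in which the parent of $a$ is $\lfloor a/2\rfloor$. Let $T_a$ be the subtree rooted at $a$, and put

$$W_a=\sum_{b\in T_a}w_b,\qquad h_a=\lfloor\log_2N\rfloor-\lfloor\log_2a\rfloor,\qquad\kappa_a=2^{h_a/2}.$$

For $a\ge2$, the difference $D_a=y_a-y_{\lfloor a/2\rfloor}$ has variance at most $2/w_a$. Assign it a link, with original power $z$, gain $\lambda$ and value $f$, and send $\sqrt{z\kappa_aw_a/2}\,D_a$ on that link.

This uses power at most $\kappa_a\zeta$. At most $N2^{-h}$ nodes have $h_a=h$, and $\sum_{h\ge0}2^{-h/2}<7/2$. The power bound follows.

Since $z\lambda=(1-f)/f\ge1/(2\theta)$, zero forcing recovers $D_a$ up to a noise of variance at most $4\theta/(\kappa_aw_a)$. These noises are uncorrelated with each other and with the error in $\bar y$. We insert the estimates into the identity

$$\xi_b=\sqrt{w_b}\Big(\bar y+\sum_{a\ge2}\big(\mathbb 1[b\in T_a]-W_a\big)D_a\Big)$$

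and obtain

$$\mathrm{MSE}_b\le w_bc+4\theta\sum_{a\ge2}\frac{w_b\,(\mathbb 1[b\in T_a]-W_a)^2}{\kappa_aw_a}.$$

If $b\in T_a$, then $w_b\le w_a$. These terms contribute at most $4\theta\sum_h2^{-h/2}<14\theta$.

For the other terms, use $\kappa_a\ge1$, $W_a\le|T_a|w_a$, and $|T_a|\le2^{h_a+1}$:

$$\sum_{a\ge2}\frac{W_a^2}{w_a}\le\sum_{a\ge2}W_a|T_a|=\sum_iw_i\sum_{a\ge2:\ i\in T_a}|T_a|\le2N .$$

Thus $\mathrm{MSE}_b\le w_b(c+8N\theta)+14\theta\le t_b+22\theta$. ∎

**Proof of Theorem 3.** It suffices to meet the targets with some linear receiver, since the Wiener receiver does at least as well. Put $m=3\cdot2^{s-17}$.

*Reduction to stars.* Apply to $\mathbf B_0$ the two layers of rotations given by Lemma 4. Each hub is now an input that occupies at most four eigenmodes, and none of these is a leaf.

We shall feed each hub with a unit-norm combination of the symbols of its own star. The hub inputs are then uncorrelated with unit energy. Hence their total power is unchanged, and each is recovered from the hub modes with an MSE equal to its value $c\in(0,1]$. The leaves are separate scalar channels. We may therefore treat the stars independently.

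Multiply the power of every leaf by $m/(m-1)$. A leaf of value $f=1/(1+\gamma)$ acquires a value $f'$ with

$$f-f'=\frac{\gamma}{(1+\gamma)(m-1+m\gamma)}\ge\frac{f(1-f)}m.\tag{4}$$

Unprimed values below refer to the original powers.

*Blocks.* A block consists of $n$ substreams and $n$ intermediate symbols. Each intermediate symbol is sent alone on its own leaf, except for at most one, called the *wire*. The errors of the intermediate symbols of a block are uncorrelated.

Suppose that their MSEs weakly majorize the targets of the block. By Lemma 1 and Proposition 1, an orthogonal map from the data symbols to the intermediate symbols then meets the targets. Each substream enters at most $\lceil\log_2n\rceil+1$ intermediate symbols. The orthogonal maps keep all intermediate symbols uncorrelated with unit energy.

We divide every star into such blocks, with $n<266m$ and with wires that occupy at most seven eigenmodes. Let the star have $p$ leaves, of total original power $Z$.

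*Case 1: a low star with all leaves at most $1/2$.* If $p+1<266m$, use a single block with the hub as its wire. Placing the wire last gives nonnegative surpluses.

Otherwise, divide the substreams into $N=\lfloor(p+1)/(133m)\rfloor$ blocks with sizes in $[133m,266m)$. Then $p\ge132mN$.

Let $\bar f$ be the average leaf value. By Markov's inequality, at least $p/3$ leaves have both value at most $3\bar f$ and original power at most $3Z/p$. Reserve $N-1$ of them as links, and let $\theta$ be their largest value. Distribute the other leaves so that each block has one leaf fewer than it has substreams.

Let $\tau_a$ be the sum of the targets of block $a$ minus the sum of the values $f'$ of its leaves. By (4), $f'\le(1-\frac1{2m})f$. Every target $\rho_j$ is at least every leaf value, so $\rho_j-f'\ge\rho_j/(2m)\ge\theta/(2m)$. Hence $\tau_a\ge133\theta/2\ge22\theta$. Since the sums in a star are equal, we also have

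$$\sum_a\tau_a\ge c+\frac{p\bar f}{2m}\ge c+22N\theta .$$

Apply Lemma 5 to the hub and the links, with $t_a=\tau_a-22\theta$. It gives wires with MSE at most $\tau_a$, each on at most $4+3$ eigenmodes. Placing the wire last in each block gives nonnegative surpluses. The links use power at most

$$\tfrac72N\cdot\frac{3Z}p\le\frac Z{12m}.$$

*Case 2: a low star whose largest leaf $\phi$ exceeds $1/2$.* Pair the hub with any target $\rho_0$, and the leaves with the other targets. Then

$$\sum_j(\rho_j-f_j)=c-\rho_0\le1-\phi<\tfrac12 .$$

All targets exceed $1/2$, so at most one leaf is below $1/4$.

If $p\le4m$, use a single block. Otherwise, choose $4m$ leaves of value at least $1/4$. By (4), each satisfies

$$\rho_j-f'_j\ge\frac{1-\phi}{4m}\ge\frac{c-\rho_0}{4m}.$$

These leaves, followed by the hub as the wire, form a block with nonnegative surpluses. Every other substream uses its own leaf.

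*Case 3: a high star.* Let $\rho_0$ be the smallest target. Pair the leaves with the other targets in increasing order, which preserves $f_j\ge\rho_j$. Then

$$\sum_j(f_j-\rho_j)=\rho_0-c<\rho_0.\tag{5}$$

If $f'_j\le\rho_j$, let substream $j$ use its own leaf and remove the pair. A remaining leaf with $f_j\le1/2$ has $f_j-\rho_j>\rho_0/(2m)$ by (4). By (5), there are fewer than $2m$ such leaves.

List the hub pair first and then the remaining pairs in increasing order. Cut this list into consecutive blocks of size $4m$, the last possibly shorter. Let $i_a$ be the first pair of block $a$, so that $i_1=0$. For $a\ge2$, switch off leaf $i_a$. Let $I_a$ be the set of the other pairs of block $a$, and define

$$\tau_a=\rho_{i_a}-\sum_{j\in I_a}(f'_j-\rho_j)<1 .$$

All the terms $f_j'-\rho_j$ are positive. A wire with MSE at most $\tau_a$, placed first, therefore gives nonnegative surpluses in block $a$.

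If block $a$ is not the last, $I_a$ contains at least $2m$ leaves with $1/2<f_j\le f_{i_{a+1}}$. By (4),

$$\sum_{j\in I_a}(f_j-f'_j)\ge1-f_{i_{a+1}} .$$

Summing over the blocks and using (5), we get

$$\sum_a(1-\tau_a)\le1-\rho_0+\sum_{a\ge2}(f_{i_a}-\rho_{i_a})+\sum_a\sum_{j\in I_a}(f_j-\rho_j)\le1-c .$$

Feed the hub with $\bar y=\sum_au_a\xi_a$, where $\xi_a$ is the wire of block $a$ and $u_a^2=(1-\tau_a)/\sum_b(1-\tau_b)$. Estimate $\xi_a$ by $u_a$ times the estimate of $\bar y$. The residual $\xi_a-u_a\bar y$ has variance $1-u_a^2$ and is uncorrelated with all hub inputs and noises. The MSE of the wire is therefore $1-u_a^2(1-c)\le\tau_a$. The wire occupies at most four eigenmodes.

*Totals.* All the targets are met. Every block has size below $266m<2^{s-7}$. A substream thus enters at most $s-6$ intermediate symbols, of which at most one is a wire, so its spread is at most $s$. All coefficients are real, and the total power is at most

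$$\Big(1+\frac1{m-1}+\frac1{12m}\Big)P^\star\le(1+2^{17-s})P^\star.\qquad∎$$

### D Proof of Theorem 4

Put $n=L-1$. Replacing $\mathbf B$ by $\mathbf U^H\mathbf B$, we may assume $\mathbf U=\mathbf I$. The problem is feasible because $\sum_j\rho_j=2>1$. Water-filling gives power $n-1$ to each of the $n$ eigenmodes, so $P^\star=n(n-1)$.

Let $\mathbf B$ be feasible, and let $\mathbf u$ be a unit vector with $\mathbf{Bu}=\mathbf 0$. Then $\mathbf{Eu}=\mathbf u$, so $\mathbf E\ge\mathbf{uu}^H$. Consequently,

$$|u_j|^2\le\frac2L,\qquad\operatorname{Tr}(\mathbf I+\mathbf{BB}^H)^{-1}=\operatorname{Tr}\mathbf E-1\le1.\tag{6}$$

(a) Put $K=\lceil\exp(s+1)\rceil$ and $\varepsilon=\exp(-s)/(300(s+1)^2)$. Since $n<6K<18.6\exp(s)$, we have $\varepsilon n\le1/(16(s+1)^2)$.

Suppose that $\mathbf B$ has spreads at most $s$ and power at most $(1+\varepsilon)P^\star$. Let $\chi_1,\dots,\chi_n$ be the eigenvalues of $(\mathbf I+\mathbf{BB}^H)/n$. The power bound gives $\sum_i\chi_i\le(1+\varepsilon)n$, and (6) gives $\sum_i1/\chi_i\le n$. Adding these,

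$$\sum_i\frac{(\chi_i-1)^2}{\chi_i}\le\varepsilon n<\frac12 .$$

In particular every $\chi_i<2$, and so $\sum_i(\chi_i-1)^2\le2\varepsilon n$. For $\mathbf M=\mathbf B/\sqrt{n-1}$ this yields

$$\|\mathbf{MM}^H-\mathbf I\|_F\le\frac n{n-1}\sqrt{2\varepsilon n}\le2\sqrt{\varepsilon n}\le\frac1{2(s+1)} .$$

Take $\delta=1/(2(s+1))$ in Lemma 3, so that $\eta=(2s+1)/(2s+3)\ge3/5$. By (6), $|u_j|^2\le1/(3K)\le\eta^2/K$. The lemma gives

$$s\ge\eta\ln K\ge\eta(s+1)>s,$$

a contradiction. The minimum defining $P_s$ is attained whenever it is finite, so the claimed inequality is strict.

(b) The rows of $\mathbf B$ are now orthogonal. None is zero, because a zero row would violate the second inequality in (6). Normalizing the rows changes neither the zero pattern nor the null vector. Lemma 3 with $\delta=0$ and $K=\lfloor L/2\rfloor$ completes the proof. ∎
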